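# Exact Causes of Complexity in Cardinal Hedonic Games with Toxic Enemies

Claude

*Autonomous unpublished manuscript*

## Abstract

In many hedonic games, agents assign values to one another and aggregate them by a fixed rule, such as the sum, the minimum or the median. We classify these rules by the complexity of deciding whether a stable outcome exists. We consider all polynomial-time rules that rate a pair by the partner's value and are *toxic*: a coalition is unacceptable if at least half of one's partners are sufficiently bad enemies. Ties with being alone are broken in favour of being alone.

When no agent gives two others the same value, the boundary is the median. Strict core existence is in P if the rule never rates an acceptable coalition above the lower median of its values, and is NP-hard otherwise. The same holds for the core, except that the inequality must be strict for three or more partners. The tractable rules are exactly those that satisfy the lone wolf theorem of matching theory.

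For rules under which a single enemy can make a coalition unacceptable, we also determine when core existence is in NP and when core verification is in P, under hypotheses from parameterized complexity. Both hold exactly when minimal blocking coalitions have bounded size. If large ones can be generated efficiently, existence is $\Sigma_2^p$-complete.

## 1 Introduction

In a hedonic game, a set of agents splits into coalitions, and each agent cares only about the members of her own coalition [Drèze and Greenberg, 1980; Bogomolnaia and Jackson, 2002]. An outcome is *stable* if no agent or group can profitably deviate from it. Stable outcomes need not exist, and a basic computational task is to decide whether they do.

Since there are exponentially many coalitions, preferences are usually described by letting each agent assign a value to every other agent. A rule then turns the values of a coalition's members into a utility. The sum gives additively separable games, the average gives fractional games, and the minimum gives games with $\mathcal W$-preferences. The choice matters. For the minimum, core existence is in P when agents rank each other strictly [Cechlárová and Hajduková, 2004]. For the sum it is $\Sigma_2^p$-complete [Woeginger, 2013], and further $\Sigma_2^p$-completeness results have been proved one class at a time [Peters, 2017; Ota *et al.*, 2017; Aziz *et al.*, 2019].

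Peters and Elkind [2015] looked for the common causes of such hardness. They showed that core existence is NP-hard if agents can rank pairs freely, with ties, and are mildly averse to enemies. For strict rankings they added conditions on coalitions of size three, chiefly that two good friends are better than one. They pointed to the failure of this condition as a key reason why $\mathcal W$-preferences are easy, and hoped that their conditions would guide the search for tractable formalisms. They also asked for extensions to verification and to $\Sigma_2^p$-hardness.

In this paper we give conditions that are both necessary and sufficient. They cover every *toxic* rule, meaning that agents reject coalitions in which at least half of their partners are sufficiently bad enemies. For strict rankings, we separate the polynomial cases from the hard ones for all seven stability concepts that Peters and Elkind consider. This requires neither monotonicity nor continuity.

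The boundary cannot be seen on coalitions of size three. It is given by the *median*: the strict core is tractable up to and including the lower median, and the core is tractable strictly below it. For example, suppose agents judge a coalition by the $q$-quantile of their values for its other members. Then core existence is in P for $q\le 1/4$ and NP-complete for $1/4<q\le 1/2$. All these rules agree with $\mathcal W$-preferences on coalitions of size at most three.

| Rule | CR | SCR | SNS, SSNS |
|---|---|---|---|
| $\mathcal W$-preferences | (P) | (P) | coNP-c. |
| $q$-quantile, $q\le 1/4$ | P | P | coNP-c. |
| $q$-quantile, $1/4<q\le 1/2$ | NP-c. | P | coNP-h. |
| $q$-quantile with vetoes, $1/2<q\le 0.65$ | NP-c. | NP-h. | coNP-h. |
| Averaged median | $\Sigma_2^p$-c. | $\Sigma_2^p$-c. | coNP-h. |
| Midrange, B-hedonic, modified fractional | $\Sigma_2^p$-c. | $\Sigma_2^p$-c. | coNP-h. |
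| Fractional | ($\Sigma_2^p$-c.) | $\Sigma_2^p$-c. | coNP-h. |
| Additively separable | ($\Sigma_2^p$-c.) | ($\Sigma_2^p$-c.) | coNP-h. |

*Table 1: Some consequences of our results for the existence problem with strict rankings. Entries in parentheses were known, the hardness results with ties allowed. Section 2 defines the stability concepts and Section 7 the rules.*

The proof isolates a single cause of NP-hardness. In the stable roommates problem, an agent who is alone in one stable matching is alone in all of them; this is the *lone wolf theorem* [Gusfield and Irving, 1989]. Below the median the theorem survives, and stable outcomes can be read off the structure discovered by Tan [1991]. Every other toxic rule admits a counterexample to the theorem, and one counterexample is enough to encode satisfiability.

We then locate a second boundary, for rules under which one enemy can veto a coalition. Either minimal blocking coalitions have bounded size, and core existence is in NP, or the rule can express the absence of cliques of any size. For these rules this addresses the questions of Peters and Elkind about verification and $\Sigma_2^p$. Table 1 shows what the results give for particular classes.

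## 2 Preliminaries

A *value* is a non-zero rational number. A *rule* is a polynomial-time computable function $u$ from finite multisets of values to $\mathbb Q$, with $u(\varnothing)=0$ and $u(\{a\})=a$.

A *$u$-game* consists of a finite set $N$ of agents and a value $v_i(j)$ for all distinct $i,j\in N$. We put $v_i(i)=0$. Agent $j$ is a *friend* of $i$ if $v_i(j)>0$ and an *enemy* if $v_i(j)<0$. The game is *strict* if every $v_i$ is injective. The utility of a coalition $S\ni i$ is

$$u_i(S)=u\big(\{v_i(j): j\in S\setminus\{i\}\}\big).$$

Agents rank coalitions by utility, except that being alone is strictly better than any other coalition of utility $0$. So a coalition $S\neq\{i\}$ is individually rational for $i$ exactly when $u_i(S)>0$. None of our hardness proofs depends on this tie-breaking convention.

An outcome is a partition $\pi$ of $N$ into *blocks*. We write $\pi(i)$ for the block containing $i$, and $u_i(\pi)$ for her utility there.

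A non-empty coalition *blocks* $\pi$ if all its members strictly prefer it to $\pi$. It *weakly blocks* $\pi$ if all its members weakly prefer it and at least one does so strictly. A partition is in the *core* (CR) if nothing blocks it, and in the *strict core* (SCR) if nothing weakly blocks it. It is *Nash stable* (NS) if no agent gains by moving to another, possibly empty, block. It is *individually stable* (IS) if every such profitable move harms a member of the block joined.

Three further concepts are due to Karakaya [2011] and Aziz and Brandl [2012]. A non-empty set $H$ *reaches* $\pi'$ from $\pi$ if any two agents outside $H$ are together in $\pi'$ exactly when they are together in $\pi$.

- *Strong Nash stability* (SNS) forbids such moves when all members of $H$ gain.
- *Strict strong Nash stability* (SSNS) forbids them when some member of $H$ gains and none loses.
- *Strong individual stability* (SIS) forbids them when all members of $H$ gain and nobody in their new blocks loses.

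We have SSNS $\Rightarrow$ SNS $\Rightarrow$ SIS $\Rightarrow$ CR.

Fix a rule $u$ and a concept $\alpha$. The problem *$\alpha$-existence* asks whether a given $u$-game has an $\alpha$-stable partition. The problem *CR-verification* asks whether a given partition is in the core.

The following notion lets us treat CR and SIS together. A partition is *firm* if it is in the core and every weakly blocking coalition is contained in one of its blocks. Partitions in the strict core are firm.

**Lemma 1.** *Every firm partition is SIS-stable.*

*Proof.* Suppose $H$ violates SIS by reaching $\pi'$ from a firm partition $\pi$. Let $S$ be a block of $\pi$ that meets $H$. For each $i\in H\cap S$, the coalition $\pi'(i)$ weakly blocks $\pi$, so it lies in $S$. It does not block $\pi$, so it contains a member of $S\setminus H$. All members of $S\setminus H$ are together in $\pi'$. Hence $\pi'(i)=S$ for every $i\in H\cap S$, and these agents do not gain. ∎

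## 3 Properties of Rules

For a non-empty set $A$ of distinct values, let $\operatorname{med}A$ be its $\lceil |A|/2\rceil$-th smallest element, the *lower median*. More than half of the elements of $A$ are at least $\operatorname{med}A$, and exactly $\lfloor |A|/2\rfloor$ exceed it. Our first two properties concern only sets of distinct values.

*Submedian.* If $u(A)>0$, then $u(A)\le\operatorname{med}A$.

*Strictly submedian.* The rule is submedian, and $u(A)<\operatorname{med}A$ whenever $u(A)>0$ and $|A|\ge3$.

The next two properties express aversion to enemies. The first is a cardinal form of the strict $\{k\text{-}k\}$-toxicity of Peters and Elkind.

*Toxic.* For every finite set $V$ of values there is $M>0$ with the following property. If $A\subseteq V$, and $B$ is a non-empty finite set of values below $-M$ with $|B|\ge|A|$, then $u(A\cup B)<0$.

*Has vetoes.* From a finite multiset $V$ one can compute in polynomial time an $M>0$ with the following property. If $A\subseteq V$, and $B$ is any non-empty finite set of values below $-M$, then $u(A\cup B)<0$.

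A rule with vetoes is toxic. Any rule can be given vetoes by redefining $u(A)=\min A$ whenever $A$ has a negative element. This corresponds to allowing incomplete preference lists in matching problems.

The remaining properties are used only for the second boundary.

*Cohesion.* A $u$-game is *cohesive* if every non-empty $T\subsetneq N$ has a member $i$ with $u_i(T)<u_i(N)$. The *cohesion* $\kappa(u)$ is the supremum of $|N|$ over all cohesive $u$-games.

*Efficiently cohesive.* Given $k$, a cohesive $u$-game with at least $k$ agents can be computed in time polynomial in $k$.

*Lipschitz.* There is a polynomial $\lambda$ such that changing each of $m$ values by at most $\delta$, without changing signs, changes $u$ by at most $\lambda(m)\delta$.

## 4 Classification Results

Say that $u$ has the *lone wolf property for $\alpha$* if, in every strict $u$-game, all $\alpha$-stable partitions have the same singleton blocks.

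**Theorem 1.** *Let $u$ be a toxic rule, and consider strict $u$-games.*

*(a) CR- and SIS-existence are in P if $u$ is strictly submedian, and are NP-hard otherwise.*

*(b) SCR-existence is in P if $u$ is submedian, and is NP-hard otherwise.*

*For each of the three concepts, the stated condition holds if and only if $u$ has the lone wolf property for that concept.*

**Remark 1.** The algorithms find a stable partition when one exists. They do not use toxicity, and they allow different agents to use different rules satisfying the relevant condition.

**Remark 2.** Neither hypothesis can simply be dropped. With ties, CR-existence is NP-hard for every toxic rule [Peters and Elkind, 2015, Theorem 1]. The rule $\max$ is neither toxic nor submedian, yet its core is never empty. To see this, form the largest coalition in which everyone has a friend, and leave the other agents alone.

For the other four concepts there are no easy toxic rules. NS- and IS-existence are NP-complete for strict games by Theorem 2 of Peters and Elkind. The next result covers the remaining two.

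**Theorem 2.** *For every toxic rule $u$, SNS- and SSNS-existence for strict $u$-games are coNP-hard. If $u$ is also strictly submedian, they are coNP-complete.*

In particular, SNS-existence for strict $\mathcal W$-preferences, a case left blank in the table of Peters and Elkind, is not NP-hard unless NP = coNP.

Our last theorem refines the hard side for the core. The collapse $\mathrm{FPT}=\mathrm W[1]$ would mean that $k$-cliques can be detected in time $g(k)n^{O(1)}$ for a computable $g$. The collapse $\mathrm{coW}[1]\subseteq\text{para-NP}$ would mean that their absence can be certified nondeterministically in such time. These are parameterized analogues of P = NP and NP = coNP.

**Theorem 3.** *Let $u$ be a rule, and consider $u$-games with ties allowed.*

*(a) If $\kappa(u)$ is finite, then CR-verification is in P and CR-existence is in NP.*

*(b) If $u$ has vetoes and $\kappa(u)$ is infinite, then CR-verification is not in P unless $\mathrm{FPT}=\mathrm W[1]$, and CR-existence is not in NP unless $\mathrm{coW}[1]\subseteq\text{para-NP}$.*

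*(c) If $u$ has vetoes and is efficiently cohesive, then CR-verification is coNP-complete, and CR-, SIS- and SCR-existence are $\Sigma_2^p$-complete.*

*If $u$ is Lipschitz, then (b) and (c) hold even for strict games.*

Thus, for Lipschitz rules with vetoes and strict games, core existence falls into three cases. It is in P for strictly submedian rules, and NP-complete for all other rules of finite cohesion. For the rest it lies outside NP, unless $\mathrm{coW}[1]\subseteq\text{para-NP}$. Using a parameterized hypothesis to handle arbitrarily slow growth follows Grohe [2007].

We prove Theorem 1 in the next two sections. Theorems 2 and 3 are proved in Appendices A and B.

## 5 The Algorithms

In this section all games are strict. A strict game defines a stable roommates instance in which the acceptable pairs are the pairs of mutual friends. A *stable matching* is an individually rational partition into pairs and singletons that no pair blocks.

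A permutation $\sigma$ of $N$ is *stable* if it satisfies three conditions:

1. For each $i$, either $\sigma(i)=i$, or $i$ and $\sigma(i)$ are mutual friends.
2. For each $i$, we have $v_i(\sigma(i))\ge v_i(\sigma^{-1}(i))$.
3. There are no distinct $i,j$ with $v_i(j)>v_i(\sigma^{-1}(i))$ and $v_j(i)>v_j(\sigma^{-1}(j))$.

We use the following result of Tan [1991], who calls these permutations stable partitions; see also Glitzner and Manlove [2024].

**Theorem (Tan).** *A stable permutation in which all even cycles have length two always exists and can be found in polynomial time. All stable permutations have the same odd cycles, including fixed points.*

Stable matchings are the stable permutations with no cycle longer than two. So their existence can be decided in polynomial time [Irving, 1985], and they all have the same singletons.

The median enters through a count.

**Lemma 2.** *Suppose each of $k\ge2$ agents points to more than half of the others. Then at least $k/2$ pairs point to each other.*

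*Proof.* Each agent points to at least $k/2$ others. This gives at least $k^2/2=\binom k2+k/2$ arcs on $\binom k2$ pairs. ∎

Call a pair $\{i,j\}\subseteq S$ *dominant in $S$* if $v_i(j)\ge u_i(S)$ and $v_j(i)\ge u_j(S)$. By Lemma 2, if $u$ is submedian and every member of $S$ has positive utility, then $S$ has at least $|S|/2$ dominant pairs.

**Lemma 3.** *Let $u$ be submedian. Every stable matching is in the strict core. For every partition in the strict core, there is a stable matching with the same singletons.*

*Proof.* Suppose $S$ weakly blocks a stable matching $\mu$. Since $\mu$ is individually rational, $|S|\ge2$ and all members of $S$ have positive utility in $S$. Both members of a dominant pair weakly prefer that pair to $\mu$. By strictness and stability, the pair belongs to $\mu$. So the dominant pairs are disjoint, and as there are at least $|S|/2$ of them, they cover $S$. Hence $u_i(\mu)\ge u_i(S)$ for all $i\in S$, a contradiction.

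Now let $\pi$ be in the strict core, and let $S$ be a block with $|S|\ge2$. No dominant pair weakly blocks $\pi$, so both of its defining inequalities are equalities. By strictness each agent lies in at most one such pair. The dominant pairs therefore partition $S$. Splitting all non-singleton blocks in this way preserves every utility, and so gives a stable matching. ∎

For the core, triangles can absorb some of Tan's odd cycles, as Cechlárová and Hajduková [2004] found for $\mathcal W$-preferences. Call a 3-cycle $C$ of a stable permutation $\sigma$ *usable* if $u_i(C)=v_i(\sigma^{-1}(i))$ for all $i\in C$.

**Lemma 4.** *Let $u$ be strictly submedian. A partition is in the core if and only if its blocks are the cycles of a stable permutation consisting of fixed points, 2-cycles and usable 3-cycles. Every such partition is firm.*

*Proof.* Let $\pi$ be in the core. Within a block $S$, let $i$ point to $j$ if $v_i(j)>u_i(S)$. No two agents point to each other, since they would block. If $|S|\ge4$, then everyone points to more than half of the others, contradicting Lemma 2.

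Suppose $|S|=3$. Each member's utility is at most her value for her worse partner, so she points to her better partner. There is room for only three arcs. They therefore form a directed triangle, and each member's utility equals her value for her predecessor.

Orienting the blocks in this way gives a permutation $\sigma$ with $u_i(\pi)=v_i(\sigma^{-1}(i))$ for all $i$. It is stable because $\pi$ is individually rational and no pair blocks $\pi$. Its 3-cycles are usable.

Conversely, let $\pi$ come from such a permutation $\sigma$. Then $\pi$ is individually rational, $u_i(\pi)=v_i(\sigma^{-1}(i))$ for all $i$, and no pair blocks. A blocking coalition would contain a dominant pair, which would also block. So $\pi$ is in the core.

Finally, let $S$ weakly block $\pi$. If $|S|\ge4$, Lemma 2 gives two members who strictly prefer each other to $S$, and they block $\pi$. So $|S|\le3$, and every pair $\{i,j\}\subseteq S$ is dominant. Such a pair is weakly preferred to $\pi$ by both members but does not block. Hence one of them, say $i$, has $v_i(j)=v_i(\sigma^{-1}(i))$, which gives $j=\sigma^{-1}(i)$. Thus $S$ lies within one block. ∎

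To decide core existence, compute Tan's permutation and check whether every odd cycle of length greater than one is a usable 3-cycle. This is correct because odd cycles do not depend on the permutation. By Lemma 1, the same algorithm decides SIS-existence. Lemma 3 reduces SCR-existence to stable roommates. In all three cases, the invariance of fixed points gives the lone wolf property.

## 6 The Reductions

In this section $u$ is toxic. We describe a game by letting each agent *list* some others with specified values. All agents she does not list receive distinct values below $-M$. Here $M$ is supplied by toxicity for the set $V$ of listed values, and is taken larger than all their absolute values. In the reductions for Theorems 1 and 2, the set $V$ depends only on $u$, so $M$ is a constant.

Two agents are *adjacent* if one lists the other. An agent is *sparse* if she lies on no cycle of length three or four in this graph. A coalition is *admissible* if all its members have non-negative utility. Blocks of an individually rational partition are admissible, and so are coalitions that weakly block it.

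**Lemma 5.** *Every admissible coalition is connected. If it contains a sparse agent, it is a singleton or an edge.*

*Proof.* Let $S$ be admissible with $|S|\ge2$. By toxicity each member lists more than half of the others, so she has at least $|S|/2$ neighbours in $S$. Two non-adjacent members therefore have at least two common neighbours. This gives connectivity.

If $|S|\ge3$, any member $i$ has two neighbours in $S$. Either they are adjacent, or they have a common neighbour other than $i$. In both cases $i$ is not sparse. ∎

A *switch* is a strict game with two partitions $\pi^0,\pi^1$ and an agent $s$, the *port*, who is alone in $\pi^0$ and has positive utility in $\pi^1$. If both partitions are stable, a switch violates the lone wolf property. We first build switches and then use them in a reduction.

Both constructions use *guards*, which play the role of the helper players of Peters [2017]. Giving $i$ a guard *at level $f$* means adding an agent $g_i$ adjacent only to $i$, with $v_i(g_i)=f$ and $v_{g_i}(i)=1$.

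**Lemma 6.** *If $u$ is not submedian, there is a switch with both partitions in the strict core.*

*Proof.* Take a set $A$ with $u(A)>\max(0,\operatorname{med}A)$. Choose a rational $f$ strictly between these two numbers and different from $u(B)$ for every $B\subseteq A$. In particular $f\notin A$.

Put $k=|A|+1$ and $h=\lfloor|A|/2\rfloor$, and take agents $1,\dots,k$ modulo $k$. Agent $i$ gives the $h$ largest elements of $A$ to $i+1,\dots,i+h$, and the other elements to the remaining agents. Since $2h<k$, no two agents value each other above $\operatorname{med}A$.

The set of all $k$ agents gives each member utility above $f$. Let $K$ be a minimal non-empty subset with this property, and discard the other agents. Singletons and pairs do not have the property, so $|K|\ge3$. By minimality and the choice of $f$,

$$\text{every non-empty }T\subsetneq K\text{ has a member }i\text{ with }u_i(T)<f.\tag{1}$$

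Choose distinct $p,r\in K$ and add a path $p,y_1,y_2,y_3,y_4,r$. Each $y_t$ values the next agent on the path at $2$ and the previous one at $1$. Put $v_r(y_4)=f$, and let $v_p(y_1)$ exceed both $u_p(K)$ and $\max A$. Give every $i\in K\setminus\{p,r\}$ a guard at level $f$. Define

$$\begin{aligned}
\pi^0&=\big\{K,\{y_1,y_2\},\{y_3,y_4\}\big\}\cup\big\{\{g_i\}:i\in K\setminus\{p,r\}\big\},\\
\pi^1&=\big\{\{p,y_1\},\{y_2,y_3\},\{y_4,r\}\big\}\cup\big\{\{i,g_i\}:i\in K\setminus\{p,r\}\big\}.
\end{aligned}$$

Both partitions are individually rational and give every member of $K$ utility at least $f$. By (1), no proper subset of $K$ weakly blocks either one. All new agents are sparse, so by Lemma 5 it remains to check $K$ and the new edges.

Relative to $\pi^0$, the coalitions $\{p,y_1\}$, $\{y_2,y_3\}$, $\{y_4,r\}$ and $\{i,g_i\}$ are strictly worse for $y_1$, $y_3$, $r$ and $i$, respectively. Relative to $\pi^1$, the coalitions $K$, $\{y_1,y_2\}$ and $\{y_3,y_4\}$ are strictly worse for $p$, $y_2$ and $y_4$. So both partitions are in the strict core. Since $|K|\ge3$ there is a guard, and she serves as the port. ∎

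At the median itself, large coalitions are never needed for blocking. But they can still be formed, and this option is enough for a switch.

**Lemma 7.** *If $u$ is submedian but not strictly submedian, there is a switch with both partitions firm.*

*Proof.* Take a set $A$ with $|A|\ge3$ and $t:=u(A)=\operatorname{med}A>0$. Put $k=|A|+1\ge4$ and $h=\lfloor|A|/2\rfloor$, and let $K=\{1,\dots,k\}$, read modulo $k$. Define $m(i)=i-1$, with these exceptions:

- if $k$ is odd, then $m(1)=k-1$;
- if $k$ is even, then $m(1)=1+k/2$ and $m(2)=2+k/2$.

Since $k\ge4$, we always have $m(i)\notin\{i,i+1,\dots,i+h\}$. Agent $i$ gives the $h$ elements of $A$ above $t$ to $i+1,\dots,i+h$, with the largest going to $i+1$. She gives $t$ to $m(i)$, and the smaller elements to the rest of $K$. Give every member of $K$ a guard at a level $f\in(0,t)$ that exceeds all elements of $A$ below $t$.

Let $\pi^0$ consist of $K$ and the guards as singletons. The pair $\{i,g_i\}$ is strictly worse for $i$, so by Lemma 5 every weakly blocking coalition lies in $K$. A blocking coalition would contain a dominant pair whose members value each other above $t$. No such pair exists, because $2h<k$. Thus $\pi^0$ is firm.

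Let $\pi^1$ contain the pairs $\{k-1,k\},\{k-3,k-2\},\dots$, ending with $\{2,3\}$ if $k$ is odd and with $\{3,4\}$ if $k$ is even. Pair the remaining one or two members of $K$ with their guards, and leave the other guards alone. In each of these pairs within $K$, the smaller agent has her favourite partner and the larger has utility $t$. So every member of $K$ has utility at least $f$.

A pair that blocks $\pi^1$ must therefore consist of two members of $K$ who value each other at least $t$. They cannot both value each other above $t$, so the pair has the form $\{i,m(i)\}$.

- If $k$ is odd, every such pair contains one of $2,4,\dots,k-1$.
- If $k$ is even, then for $i=1,2$ the agent $i+k/2$ values $i$ below $t$, because $k/2>h$ and $m(i+k/2)\ne i$. Every other such pair contains one of $3,5,\dots,k-1$.

The agents named in these two lists have their favourite partners, so no pair blocks. Hence $\pi^1$ is a stable matching, and it is in the strict core by Lemma 3. The guard $g_1$ is the port. ∎

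The reduction uses the familiar odd-cycle gadget. A *pentagon* is a cycle $c_1,\dots,c_5$ of sparse agents, each valuing her successor at $2$ and her predecessor at $1$, in which only $c_1$ has further neighbours.

In any core partition, $c_1$ is paired with an agent outside the pentagon. Otherwise Lemma 5 splits the pentagon into edges and singletons, so some $c_t$ is alone, and $\{c_{t-1},c_t\}$ blocks.

A switch makes its port available or unavailable at no cost to stability. Chen and Schlotter [2025] showed that choosing agents to add to a roommates instance so that it has a stable matching is NP-hard. The next reduction combines switches with a sparse version of their arrangement of conflict edges and odd cycles.

**Lemma 8.** *If there is a switch with both partitions in the core, then CR-existence for strict games is NP-hard. If both are firm, the same holds for SIS-existence. If both are in the strict core, it holds for SCR-existence.*

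*Proof.* We reduce from satisfiability of formulas with at most three literals per clause and at most three occurrences per variable [Tovey, 1984]. We may assume that no clause contains a variable twice.

For each clause $c$ take a pentagon $c_1,\dots,c_5$. For each literal occurrence take an agent $o$ and a copy $G_o$ of the switch, with port $s_o$. Within a copy, all agents list each other with their original values. The remaining listed values are as follows.

- The port $s_o$ values $o$ at a fixed $\varepsilon$ with $0<\varepsilon<u_s(\pi^1)$, distinct from her other values.
- An occurrence $o$ in clause $c$ ranks $s_o$ first, then the occurrences of the complementary literal, and then $c_1$. She uses distinct values from $\{1,2,3,4\}$.
- Agent $c_1$ gives the occurrences in $c$ distinct values from $\{3,4,5\}$.

All agents outside the copies are sparse. Indeed, each edge $\{o,s_o\}$ is a bridge, and the edges between occurrences form a forest. So a cycle other than a pentagon that meets these agents passes through some $c_1$ and two occurrences in $c$. These belong to different variables, so they are non-adjacent and have no other common neighbour.

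*Stable $\Rightarrow$ satisfiable.* In a core partition, every $c_1$ is paired with an occurrence in $c$. No two of these occurrences are complementary, since they would block together. Setting them all true satisfies the formula.

*Satisfiable $\Rightarrow$ stable.* Fix a satisfying assignment, and select one true occurrence in each clause. If $o$ is selected in $c$, form $\{o,c_1\}$, $\{c_2,c_3\}$ and $\{c_4,c_5\}$, and partition $G_o$ by $\pi^1$. If $o$ is not selected, partition $G_o$ by $\pi^0$ and replace $\{s_o\}$ by $\{s_o,o\}$. Call the result $\pi$. It is individually rational.

Every edge that is not a block of $\pi$ and does not lie within a copy is strictly worse for one of its ends:

- An unselected occurrence has her favourite partner. This covers all edges at unselected occurrences, and so all edges between occurrences.
- If $o$ is selected, then $s_o$ has utility above $\varepsilon$.
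- Agent $c_1$ prefers her occurrence to $c_2$ and $c_5$, and $c_4$ prefers $c_5$ to $c_3$.

By Lemma 5, any coalition $S$ that weakly blocks $\pi$ lies within one copy. Let $\pi^b$ be the partition used for that copy. Its agents are at least as well off in $\pi$ as in $\pi^b$. So $S$ weakly blocks $\pi^b$, and it blocks $\pi^b$ if it blocks $\pi$.

Thus $\pi$ inherits membership in the core or strict core from the switch. It also inherits firmness. In that case $S$ lies in a block of $\pi^b$. This block cannot be the singleton port, so it is also a block of $\pi$. Lemma 1 then gives SIS-stability. ∎

Lemmas 6, 7 and 8 give the hardness claims of Theorem 1. The switches also show that the lone wolf property fails in each hard case. Together with Section 5, this proves the theorem.

## 7 Applications

Write the values of an agent's partners as $a_1\le\dots\le a_m$. The calculations for this section are in Appendix C.

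**$\mathcal W$-preferences.** The rule $a_1$ is toxic and strictly submedian. For strict games, Theorem 1 recovers the known polynomial-time results and extends them to SIS. Theorem 2 shows that SNS- and SSNS-existence are coNP-complete.

**Quantile Games.** For a rational $0<q\le1/2$, the rule $a_{\lceil qm\rceil}$ is toxic and submedian, and has cohesion $2$. It is strictly submedian exactly when $q\le1/4$. So for strict games, SCR-existence is in P throughout this range, while CR-existence is in P for $q\le1/4$ and NP-complete otherwise.

**Median Games.** Hajduková [2006] suggested judging coalitions by their median member. We take the median over the other members, and the way it is rounded turns out to matter. The lower median is the case $q=1/2$ above, so for strict games its strict core is easy and its core is NP-complete. If agents instead average the two middle values, both existence problems are $\Sigma_2^p$-complete.

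**Upper Quantiles.** For rational $1/2<q<1$, the quantile rule with vetoes is not submedian. So CR-, SIS- and SCR-existence are NP-hard for strict games. Its cohesion is governed by short cycles in dense digraphs. The cohesion is finite for $q\le0.65$, and then CR-existence is NP-complete. The Caccetta–Häggkvist conjecture would give the same conclusion for every $q<1$.

**Midrange, B-hedonic and Modified Fractional Games.** These use $(a_1+a_m)/2$, the maximum with vetoes [Aziz *et al.*, 2012], and the mean [Olsen, 2012]. All three rules have vetoes and are Lipschitz and efficiently cohesive. So CR-, SIS- and SCR-existence are $\Sigma_2^p$-complete even for strict games.

**Additively Separable and Fractional Games.** These use $\sum_t a_t$ and, after rescaling, $\frac{2}{m+1}\sum_t a_t$. The same conclusions hold. This recovers the $\Sigma_2^p$-completeness results of Woeginger [2013], Peters [2017] and Aziz *et al.* [2019] for unrestricted values, though not their versions for symmetric or otherwise restricted games.

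## 8 Conclusions

For toxic rules and strict rankings, we have determined which existence problems are polynomial under each of seven stability concepts, assuming P $\ne$ NP. Every polynomial case is solved by the theory of stable roommates, and the median marks how far that theory reaches. For rules with vetoes, cohesion determines whether core stability can be verified efficiently, assuming $\mathrm{FPT}\ne\mathrm W[1]$.

The classification does not cover classes that satisfy only the weak toxicity of Peters and Elkind, such as social fractional games. Nor does it cover lexicographic refinements such as $\mathcal{WB}$-preferences. Our reductions use asymmetric values, and a classification for symmetric games would need different conditions. It would also be interesting to know whether toxicity can replace vetoes in Theorem 3, and whether all upper quantiles with $q<1$ have finite cohesion.

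## A Proof of Theorem 2

We reduce from unsatisfiability, using the forbidden-pairs idea of Gabow *et al.* [1976].

Given a 3-CNF formula with $m$ clauses, build a digraph with vertices $z_1,\dots,z_m$, where $z_{m+1}=z_1$. For each occurrence $o$ in clause $t$, add a directed path from $z_t$ to $z_{t+1}$. This path has one inner vertex $(o,o')$ for every occurrence $o'$ of the complementary literal. Then subdivide every arc four times.

Declare $(o,o')$ and $(o',o)$ to be *mates*. Give every other vertex a new isolated vertex as its mate, and write $\bar a$ for the mate of $a$. A directed cycle chooses one occurrence from each clause. So the formula is satisfiable exactly when there is a *consistent* directed cycle, meaning one that contains no two mates.

The agents are the vertices. Agent $a$ lists $\bar a$ with value $1$. For each arc $a\to b$ she also lists $\bar b$, using distinct values from $\{2,3,4\}$. Unlisted agents are treated as in Section 6.

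Every arc has an end whose mate is isolated, so only mates list each other. In the adjacency graph of the game, each subdivided arc becomes a path of nine edges whose inner vertices have degree two. The other edges form a matching. Hence every cycle has length at least nine.

**Lemma 9.** *Let $|S|\ge3$. If some member of $S$ has non-negative utility, then two non-adjacent members have negative utility.*

*Proof.* The first member lists at most four agents, and she lists more than half of the others in $S$. So $|S|\le8$, and $S$ induces a forest. A forest with at least three vertices has two non-adjacent vertices of degree at most one. By toxicity both have negative utility. ∎

Thus an individually rational partition consists of singletons and pairs of mates. Two mates who are both alone would block. So the only possible stable partition is the matching $\mu$ of all mates.

*Satisfiable $\Rightarrow$ not SNS-stable.* Let $H$ be a consistent cycle. For each arc $a\to b$ of the cycle, let $a$ take the place of $b$ next to $\bar b$. All members of $H$ gain. The agents $\bar b$ lie outside $H$, and each is apart from every other agent outside $H$ both before and after the move. So $H$ reaches the new partition.

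*Not SSNS-stable $\Rightarrow$ satisfiable.* Suppose $H$ reaches $\pi'$ from $\mu$, with no member losing and some member $a$ gaining. Two agents outside $H$ can share a block of $\pi'$ only if they are mates, and mates are adjacent. Members of $H$ have positive utility. By Lemma 9, each of them is therefore in a pair.

Hence $\pi'(a)=\{a,\bar b\}$ for some arc $a\to b$. Agent $\bar b$ does not list $a$, so $\bar b\notin H$. Since $b$ has been separated from $\bar b$, we have $b\in H$. She has a new partner and does not lose, so by strictness she gains. Repeating this argument gives a directed cycle inside $H$ whose mates all lie outside $H$. This cycle is consistent.

So an unsatisfiable formula gives a game with an SSNS-stable partition, and a satisfiable formula gives a game with no SNS-stable partition. Both problems are coNP-hard.

*Membership in coNP.* Let $u$ be strictly submedian. We claim that an SNS-stable partition $\pi^*$ is the only partition in the core.

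Suppose $\pi\neq\pi^*$ is also in the core. By Lemma 4 and Tan's theorem, the two partitions have the same singletons and triples. So both split the set $U=\{i:\pi(i)\ne\pi^*(i)\}$ into pairs. Let $H\subseteq U$ be the set of agents who prefer $\pi$. By strictness the other members of $U$ prefer $\pi^*$.

Each pair of $\pi^*$ in $U$ contains at least one member of $H$, or it would block $\pi$. Each pair of $\pi$ in $U$ contains at most one, or it would block $\pi^*$. Hence $|H|=|U|/2$, and all these pairs contain exactly one member of $H$. So $H$ reaches $\pi$ from $\pi^*$, contradicting SNS-stability.

It therefore suffices to run the algorithm of Section 5, reject if the core is empty, and otherwise test the partition found for SNS- or SSNS-stability. This test is in coNP. ∎

## B Proof of Theorem 3

### B.1 Finite Cohesion

Individual rationality can be checked directly. Let $\pi$ be individually rational, and let $S$ be an inclusion-minimal blocking coalition. Every non-empty $T\subsetneq S$ has a member $i$ with $u_i(T)\le u_i(\pi)<u_i(S)$. So the game restricted to $S$ is cohesive, and $|S|\le\kappa(u)$. Checking all coalitions up to this size proves (a).

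### B.2 Infinite Cohesion

We use a variant of the min-max clique problem of Ko and Lin [1995]. That problem is also the starting point of Ota *et al.* [2017] and Aziz *et al.* [2019].

An *instance* is a graph $\Gamma$ whose vertices are split into independent classes $W_1,\dots,W_k$, with $k\ge2$ and $W_1=\{r\}$. Some classes of size two are *marked*. A *deletion* is a set $D$ consisting of one vertex from each marked class. It is *good* if $\Gamma-D$ has no $k$-clique. We can increase $k$ without affecting goodness by adding singleton classes adjacent to all other vertices.

**Lemma 10.** *Let $u$ have vetoes. From an instance with $k$ classes and a cohesive $u$-game with $k$ agents, one can compute in polynomial time a $u$-game, and for any given deletion $D$ a partition $\pi_D$, such that:*

1. *if $D$ is good, then $\pi_D$ is in the strict core;*
2. *if $D$ is not good, then $\pi_D$ is not in the core;*
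3. *if the core is non-empty, then some deletion is good.*

*If $u$ is Lipschitz, the game can be made strict.*

*Proof.* Let the cohesive game have agents $1,\dots,k$ and values $w_p(q)$. Let $t_p$ be the utility of $p$ in its grand coalition.

Since $u$ is computable in polynomial time, we can compute an integer $L\ge1$, polynomial in the size of this game, such that all its utilities have denominator at most $2^L$. Put $\gamma=2^{-2L}$. Any utility of $p$ that is below $t_p$ is then at most $t_p-\gamma$. Applying cohesion to $\{p\}$ gives $t_p\ge\gamma$.

*Construction.* The vertices of $\Gamma$ become agents, called *candidates*. A candidate in $W_p$ lists each neighbour in $W_q$ with value $w_p(q)$. Her *floor* is $t_p-\gamma/2>0$. We add the following agents.

- Add a pentagon in which $c_1$ values $r$ at $3$, and $r$ values $c_1$ at her floor.
- Extend each marked class $W_p=\{x_1,x_4\}$ to a cycle $x_1,\dots,x_6$. The four new agents value their successors at $2$ and their predecessors at $1$. The two candidates value their predecessors at their floor and their successors at $t_p+\gamma$.
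- Give every other candidate a guard at the level of her floor.

Unlisted agents receive distinct values below $-M$, where $M$ is supplied by the veto property for the multiset of all listed values and exceeds their absolute values. Lemma 5 applies to this game. All non-candidates are sparse, because $x_1$ and $x_4$ are non-adjacent.

Call a non-empty set of candidates *feasible* if it gives each member at least her floor. We claim:

$$\text{the feasible sets are exactly the }k\text{-cliques of }\Gamma.\tag{2}$$

By vetoes, a feasible set is a clique. It therefore has at most one member in each class, and its members have the same utilities as the corresponding agents of the cohesive game. If it misses a class, some member, say in $W_p$, has utility at most $t_p-\gamma$, which is below her floor. Conversely, a $k$-clique gives its member in $W_p$ utility $t_p$. This proves (2).

*The partition $\pi_D$.* Pair guarded candidates with their guards, and form $\{r,c_1\}$, $\{c_2,c_3\}$ and $\{c_4,c_5\}$. In each 6-cycle, take the perfect matching that pairs the deleted candidate with her successor. The other candidate is then paired with her predecessor. So deleted candidates have utility $t_p+\gamma$, and all other candidates are at their floors.

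Every unused edge at a non-candidate is strictly worse for one of its ends, namely for $c_1$ or for an agent paired with her successor. By Lemma 5, a weakly blocking coalition therefore consists of candidates. It is feasible, so it is a $k$-clique. It avoids $D$, since deleted candidates would lose. Conversely, every $k$-clique avoiding $D$ blocks $\pi_D$. This proves claims 1 and 2.

*Core partitions.* Let $\pi$ be in the core. Every candidate is the favourite partner of a sparse agent whom she values at her floor. So she has at least her floor in $\pi$, or that pair would block.

A block consisting only of candidates is therefore a $k$-clique, and so contains $r$. But $r$ must be paired with $c_1$, by the pentagon argument. Hence every candidate is paired with a non-candidate.

Each 6-cycle is now split into its own edges and singletons. An agent who is alone would block with her predecessor, so the cycle is perfectly matched. Exactly one of its two candidates is paired with her successor. Let $D$ be the set of these candidates. All other candidates are at their floors, so a $k$-clique avoiding $D$ would block $\pi$. Thus $D$ is good, which proves claim 3.

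*Strictness.* Suppose $u$ is Lipschitz. Before choosing $M$, perturb the candidates' listed values so that each candidate's values become distinct. Preserve signs, and change no value or utility by as much as $\gamma/8$. Polynomially many bits suffice for this. Redefine each floor as the perturbed value of the corresponding partner. All strict comparisons of candidates' utilities used above had margin at least $\gamma/2$, so they remain valid. ∎

*Proof of (b).* Given a graph and an integer $\ell \ge 1$, enumerate $u$-games until a cohesive one with $k\ge\ell+1$ agents is found. The time this takes is a computable function of $\ell$.

Take $\ell$ copies of the vertex set as classes. Join vertices in different classes when their originals are adjacent. Pad to $k$ classes with singleton classes, one of which is $\{r\}$, and mark nothing.

By Lemma 10, the following are equivalent: the graph has no $\ell$-clique; $\pi_\varnothing$ is in the core; the core is non-empty. The construction takes time $g(\ell)n^{O(1)}$ for a computable $g$. So a polynomial-time verification algorithm gives $\mathrm{FPT}=\mathrm W[1]$, and an NP algorithm for existence gives $\mathrm{coW}[1]\subseteq\text{para-NP}$.

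*Proof of (c).* If $u$ is efficiently cohesive, the preceding reduction can be carried out in polynomial time. So CR-verification is coNP-hard.

For existence, we reduce from deciding $\exists x\,\forall y\,\neg\varphi(x,y)$ with $\varphi$ in 3-CNF, which is $\Sigma_2^p$-complete [Stockmeyer, 1976]. Take the class $\{r\}$, a marked class $\{x_j,\neg x_j\}$ for each existential variable, and a class of literal occurrences for each clause. Join vertices in different classes unless they are complementary literals. Pad the instance to the size of a computed cohesive game.

A deletion fixes an assignment to $x$, in which the remaining literals of the marked classes are true. A $k$-clique survives exactly when this assignment extends to one satisfying $\varphi$. So the quantified formula is true exactly when a good deletion exists.

By Lemma 10, the strict core is non-empty if the formula is true, and the core is empty if it is false. Since SCR $\Rightarrow$ SIS $\Rightarrow$ CR, all three existence problems are $\Sigma_2^p$-hard. The matching upper bounds hold because a proposed deviation can be checked in polynomial time. ∎

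## C Class Properties

**Quantiles with $q\le1/2$.** If at least half of the $m$ values are negative, then so is $a_{\lceil qm\rceil}$, which gives toxicity. The rule is submedian because $\lceil qm\rceil\le\lceil m/2\rceil$.

Even with ties, more than half of the values are at least $a_{\lceil qm\rceil}$. By Lemma 2, every coalition with at least three members contains a dominant pair. So the cohesion is $2$.

For $m\ge3$ we have $\lceil m/4\rceil<\lceil m/2\rceil$, so the rule is strictly submedian when $q\le1/4$. When $1/4<q\le1/2$, it returns the lower median of any four values.

**Quantiles with $1/2<q<1$ and vetoes.** The rule returns the larger of two positive values, so it is not submedian.

Consider a cohesive game with $k\ge2$ agents. Everyone has positive utility in the grand coalition, so all values are positive. Draw an arc $i\to j$ when $v_i(j)\ge u_i(N)$. The minimum outdegree $d$ satisfies

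$$d\ge k-\lceil q(k-1)\rceil>(1-q)(k-1).$$

Suppose a directed cycle has length $g$ with $(1-q)(g-1)<1$. Then $\lceil q(g-1)\rceil=g-1$, so each agent on the cycle rates its vertex set by her best partner there. This gives her at least $u_i(N)$. By cohesion, $g=k$.

Hladký *et al.* [2017] proved that every digraph on $k$ vertices with minimum outdegree at least $0.3465k$ has a directed cycle of length at most three. If $q\le0.65$ and $k\ge100$, then $d>0.35(k-1)\ge0.3465k$. Since $2(1-q)<1$, such a cycle would force $k\le3$. Hence $\kappa(u)<100$.

The conjecture of Caccetta and Häggkvist [1978] asserts that there is always a directed cycle of length $g\le\lceil k/d\rceil$. This would give $g-1\le(k-1)/d<1/(1-q)$, and hence $\kappa(u)<1+1/(1-q)$.

**Sum, fractional, mean, midrange, and maximum with vetoes.** These rules are Lipschitz, and they have vetoes with $M=1+\sum_{a\in V}|a|$.

Arrange $k\ge3$ agents in a cycle. Each values her successor at $k^2$ and everyone else at $1$. Every non-empty proper subset has a member whose successor is missing. Her utility is below $k$ for the sum, below $2$ for the fractional rule, and at most $1$ for the other three. In the grand coalition it is at least $k^2$, at least $2k$, and greater than $1$, respectively. So all five rules are efficiently cohesive.

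**Averaged median.** This rule is Lipschitz. It is toxic, also for multisets, with any $M>\max_{a\in V}|a|$. It does not have vetoes. However, the proof of Lemma 10 uses vetoes only to apply Lemma 5, for which toxicity with this $M$ suffices, and to prove (2). We prove (2) directly for a suitable cohesive game.

Let $k=2h+1\ge3$, with indices modulo $k$. Agent $p$ values $p+1,\dots,p+h$ at $4$, values $p-1$ at $2$, and values everyone else at $1$. Then $t_p=3$ for all $p$.

In the construction of Lemma 10, let $S$ be a non-empty set of candidates who all have utility above $5/2$. Each member must value at least half of the others at $4$. No two candidates value each other at $4$. Counting pairs shows that each member values exactly half of the others at $4$, and that every two members are adjacent. So $S$ is a clique.

Each member's lower middle value must then be $2$. Hence the set of classes met by $S$ is closed under $p\mapsto p-1$, and $S$ is a $k$-clique.

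Applied to the complete graph with singleton classes, this argument shows that the game on $k$ agents is cohesive. Since $\gamma\le1/4$, the floors exceed $5/2$ by more than $\gamma/4$. So the argument also proves (2), both before and after the perturbation. The conclusions of Theorem 3(c) therefore hold for strict games under the averaged median.
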